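# Up- and downgrading the 1-median without the distance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upgrading (downgrading) the 1-median means changing the vertex weights of a network, subject to bounds and a linear budget, so that the optimal 1-median value becomes as small (large) as possible. The known algorithms for general networks start from the complete distance matrix. We ask how much of this matrix is needed if a relative error $\varepsilon$ is tolerated. For undirected networks with $n$ vertices, $m$ edges and positive lengths, downgrading needs only $\mathcal O(\varepsilon^{-2}\log n)$ rows, which gives a randomized algorithm with near-linear running time. This number of rows is optimal up to a constant factor for $n^{-1/5}\le\varepsilon\le 1/20$. Upgrading needs $\Omega(n)$ rows for any approximation ratio. Nevertheless, a randomized algorithm that works on the graph itself attains the ratio $1+\varepsilon$ with $\mathcal O(\varepsilon^{-3}m\log^{\mathcal O(1)}n\,\log 2\Phi)$ arithmetic operations, where $\Phi$ is the ratio of the longest to the shortest edge length. Neither algorithm exceeds the budget, and neither running time depends on the weights, bounds or costs.

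## 1 Introduction

This paper is about the information needed to change the vertex weights of a network in favour of, or against, a facility that will be located afterwards.

Suppose that a depot is to serve a road network with a million junctions. If a budget is available for reducing demand, the planner wants to spend it so that the best depot becomes as cheap as possible. If instead demand may grow by a limited amount before the depot is built, the planner wants to know the most harmful pattern of growth. These are the upgrading and the downgrading 1-median problem of Gassner [9].

Her algorithms for general graphs use the distance matrix, which in this example has $10^{12}$ entries although the network has only a few million edges. We show that near-optimal modifications can be found without it. The two problems behave very differently. Downgrading, which in [9] requires a linear program, needs only logarithmically many shortest path computations. Upgrading, which in [9] reduces to knapsack problems, cannot be approximated at all in this way and needs a different method.

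### 1.1 Related Problems

Gassner [9] solves the upgrading problem in $\mathcal O(n^2)$ time when the distance matrix is given. She writes the downgrading problem as a linear program whose coefficients are the $n^2$ distances, and solves it on trees in $\mathcal O(n\log n)$ time. Later papers treat the Manhattan plane (Gassner [10]), the Euclidean case (Plastria [15]) and upgrading several facilities (Sepasian and Rahbarnia [16]). We know of no earlier approximation scheme for either problem in general networks that avoids computing all distances.

For fixed weights, computing a 1-median exactly is subcubically equivalent to computing all distances (Abboud, Grandoni and Vassilevska Williams [1]), while sampling gives a $(1+\varepsilon)$-approximation (Indyk [12]). The closest result to ours is due to Chechik, Cohen and Kaplan [6]. They estimate the distance sums of all vertices from $\mathcal O(\varepsilon^{-2}\log n)$ rows, sampled according to the distance from a well-placed vertex. Their sample serves one weight vector, whereas here the weights are the unknowns.

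Matrix games can be solved by sampling rows and columns (Grigoriadis and Khachiyan [11], Nemirovski et al. [14]). The error of these methods is proportional to the largest payoff, which in a downgrading problem may exceed the optimal value by an arbitrary factor. We remove this obstacle by applying the scaling of [6] to both players. The resulting matrix has the form used by Bonk and Kleiner [4] to turn an unbounded metric space into a bounded one.

Upgrading contains the 1-median problem with outliers (Charikar et al. [5]) as the case of unit data. Our algorithm uses the random partitions of Miller et al. [13] and Cohen's idea [7] of listing, for every vertex, its nearest sampled vertices. The main difficulty comes from the costs, because the vertices that keep their weight need not be the nearest ones.

### 1.2 Problem definition and organization of the paper

Let $G=(V,E)$ be a connected undirected graph with lengths $\ell_e>0$ and shortest path distances $d$. Each vertex has a weight $w_v\ge0$, a bound $u_v\ge0$ and a cost $c_v>0$, and $B>0$ is the budget. For a weight vector $p$ put
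$$f_p(x)=\sum_{v\in V}p_v\,d(v,x),\qquad z(p)=\min_{x\in V}f_p(x).$$
The feasible modifications form the set
$$\Delta=\Big\{\delta \;\Big|\; \sum_{v\in V}c_v\delta_v\le B,\ 0\le\delta\le u\Big\}.$$
The problems Up1Median, in which $u\le w$ is assumed, and Down1Median are
$$z_{\rm up}=\min_{\delta\in\Delta}z(w-\delta),\qquad z_{\rm down}=\max_{\delta\in\Delta}z(w+\delta).$$

Section 2 gives the approximation scheme for Up1Median (Theorem 1). It also shows that the route of [9], which evaluates every vertex, is at least as hard as finding triangles, even if an error factor below 2 is allowed. Section 3 gives the approximation scheme for Down1Median (Theorem 2). Section 4 contains the lower bounds on the number of rows (Theorems 3 and 4).

### 1.3 Notation

We write $n=|V|\ge3$, $m=|E|$, $\Phi=\max_e\ell_e/\min_e\ell_e$ and $N(x,r)=\{v\mid d(v,x)\le r\}$. For a vector $p\ge0$, $p(X)$ is its sum over $X$ and $|p|=p(V)$. Further, $a^+=\max\{a,0\}$ and $0<\varepsilon\le1/2$.

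A *row* is a vector $d(\cdot,x)$. Dijkstra's algorithm computes it in $\mathcal O(m+n\log n)$ time. Continuous knapsack problems are solved in linear time [3].

Arithmetic operations, comparisons, $\exp$, $\ln$ and drawing a uniform random number have unit cost. *With high probability* means with probability at least $1-n^{-a}$ for any prescribed constant $a$. The letter $\kappa$ denotes a sufficiently large constant depending on $a$.

## 2 Upgrading the 1-median

Let $F(x)=\min_{\delta\in\Delta}f_{w-\delta}(x)$. As observed in [9], $z_{\rm up}=\min_xF(x)$, and for a given $x$ an optimal $\delta$ is found from one row and one knapsack problem. It therefore suffices to find a vertex at which $F$ is nearly minimal. We may assume $\log\Phi\le n$, since otherwise computing all rows is within the time bound we aim for.

Put $b=w-u$ and $K=(\sum_vc_vu_v-B)^+$. The substitution $y=u-\delta$ gives
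$$F(x)=f_b(x)+\min\Big\{f_y(x)\;\Big|\;0\le y\le u,\ \sum_vc_vy_v\ge K\Big\}.\tag{1}$$
We call $c_vu_v$ the *mass* of $v$.

We first round the costs without changing any mass. Take the smallest untreated cost $c$, replace $(c_v,u_v)$ by $(c,\,c_vu_v/c)$ for all $v$ with $c\le c_v<(1+\varepsilon)c$, and repeat. The data $b$ and $K$ are kept. Each value (1) is multiplied by a factor in $[1,1+\varepsilon]$. Up to Theorem 1 we work with the rounded data, in which distinct costs differ by a factor of at least $1+\varepsilon$.

Problem (1) is solved greedily, and this remains true if any vector $\rho\ge0$ replaces $d(\cdot,x)$. The vertices are ordered by $\rho(v)/c_v$, with ties broken by a fixed numbering, and are taken until the mass $K$ is reached. The *critical ratio* is the least $\lambda\ge0$ such that the vertices with $\rho(v)\le\lambda c_v$ have mass at least $K$. The greedy solution has the form $y_v=t_vu_v$ with $0\le t_v\le1$ and $\sum_vt_vc_vu_v=K$, where
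$$t_v=1\ \text{ if }\rho(v)<\lambda c_v,\qquad t_v=0\ \text{ if }\rho(v)>\lambda c_v.\tag{2}$$
If $t_v>0$, then $t_{v'}=1$ for all earlier vertices $v'$.

Sampling alone does not estimate (1), because a tiny error in the mass may force a very distant vertex into the solution. We therefore begin with rough distances for which masses can be added up exactly. Scale the lengths so that the shortest edge has length 1.

**Lemma 1.** *There is a number $\beta=\mathcal O(\log n)$, $\beta\ge2$, with the following property, where $h=\lceil\log_\beta(n\Phi)\rceil$. With high probability, $\mathcal O(hm\log^2n)$ time suffices to compute $\mathcal O(\log n)$ partitions of $V$ for each level $i=0,\dots,h+1$, and for each vertex $x$ a part $C_i(x)$ of one of them, such that*
$$N(x,\beta^{i-1})\subseteq C_i(x)\subseteq N(x,\beta^i),\qquad C_0(x)=\{x\},\qquad C_h(x)=C_{h+1}(x)=V.$$

*Proof.* Use the partition into singletons on level 0 and the partition $\{V\}$ on levels $h$ and $h+1$. On any other level let $r=\beta^{i-1}$. Draw independent exponential variables $\xi_v$ with mean $4r$, and assign each $x$ to the vertex $v$ minimizing $d(v,x)-\xi_v$. This takes one run of Dijkstra's algorithm.

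The parts have diameter at most $2\max_v\xi_v$, which is at most $\beta r$ with high probability. By [13, Lemma 2.2], a given ball of radius $r$ meets more than one part with probability at most $1-e^{-1/2}<1/2$. Hence, among $\mathcal O(\log n)$ independent partitions, every such ball lies in some part with high probability. One further run per partition, started from the edges between parts, gives each vertex its distance to the other parts and so identifies $C_i(x)$. ∎

From now on the partitions are fixed. The sets $C_i(x)$ increase with $i$, so the *rings* $R_i(x)=C_i(x)\setminus C_{i-1}(x)$, $1\le i\le h$, partition $V\setminus\{x\}$. Put $\alpha=\beta^2$, $\rho_x(x)=0$ and $\rho_x(v)=\beta^i$ for $v\in R_i(x)$. Then
$$d(v,x)\le\rho_x(v)\le\alpha\,d(v,x).\tag{3}$$
Let $F'(x)$ and $\lambda_x$ be the value and the critical ratio of (1) when $\rho_x$ replaces $d(\cdot,x)$, also in the term $f_b(x)$. By (3), $F(x)\le F'(x)\le\alpha F(x)$.

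**Lemma 2.** *All numbers $\lambda_x$ and $F'(x)$ can be computed in $\mathcal O(hn\log^2n)$ time. Afterwards, for any $x$ and $\lambda$, the mass of $\{v\mid\rho_x(v)<\lambda c_v\}$ can be computed in $\mathcal O(h\log n)$ time.*

*Proof.* Sort each part by cost. Store its total $b$-weight and the prefix sums of $u_v$ and of $c_vu_v$. On a ring, the condition $\rho_x(v)<\lambda c_v$, and likewise its weak form, is a threshold on the cost. The sums over a ring are thus differences of two prefix sums. This proves the second claim and gives $F'(x)$ once $\lambda_x$ is known.

The number $\lambda_x$ is 0 or one of the numbers $\beta^i/c_v$, which form $h$ sorted lists. Test the median of the middle elements of the remaining lists, weighted by the list lengths. Each test discards a quarter of the remaining numbers, so $\mathcal O(\log n)$ tests suffice. ∎

Let $Z=\min_xF'(x)$. If $Z=0$, the minimizing vertex is optimal, so assume $Z>0$. Call $x$ a *candidate* if $F'(x)\le\alpha Z$. Every vertex minimizing $F$ is a candidate.

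Next we sample. Let
$$\eta=\frac{\varepsilon^2}{\kappa\alpha^4\ln n},\qquad\tau_i=\frac{\eta Z}{\beta^i}\quad(1\le i\le h).$$
If $u_v\ge\tau_i$, put $u^i_v=u_v$. Otherwise put $u^i_v=\tau_i$ with probability $u_v/\tau_i$, and $u^i_v=0$ with the remaining probability. Define $b^i_v$ from $b_v$ in the same way. All choices are independent.

Fix a vertex $x$. Write $\tilde u_v=u^i_v$ and $\tilde b_v=b^i_v$ for $v\in R_i(x)$, and $\tilde u_x=u_x$, $\tilde b_x=b_x$. Let $t$ and $\lambda^*$ be the greedy solution and the critical ratio for the true distances $d(\cdot,x)$. They are used only in the analysis. By (3), $\lambda^*\le\lambda_x\le\alpha\lambda^*$. Put
$$S=\{v\mid\alpha\rho_x(v)<\lambda_xc_v\},\qquad K'=K-\sum_{v\in S}c_vu_v.$$
Then (2) and (3) give
$$t_v=1\ \text{ for }v\in S,\qquad\lambda_xc_v\le\alpha\rho_x(v)\le\alpha^2d(v,x)\ \text{ for }v\notin S.\tag{4}$$
Thus the vertices of $S$ are certainly taken, and Lemma 2 gives their mass exactly. The mass of the other vertices is controlled by their contribution to the objective and can be sampled.

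Call $L\subseteq V$ *complete for $x$* if it contains $x$ and all $v$ with $\tilde b_v>0$ or $t_v\tilde u_v>0$. For such a set define
$$\tilde F(x)=f_{\tilde b}(x)+\sum_{v\in S}\tilde u_vd(v,x)+\min_{0\le y\le\tilde u}\Big\{\sum_{v\in L\setminus S}y_vd(v,x)+\lambda_x\Big(K'-\sum_{v\in L\setminus S}c_vy_v\Big)^+\Big\}.\tag{5}$$
Only distances from $x$ to $L$ occur here. The minimum is a continuous knapsack problem in which missing mass can be bought at the price $\lambda_x$.

**Lemma 3.** *With high probability, $|\tilde F(x)-F(x)|\le\varepsilon F(x)$ for every $x$ and every set complete for $x$.*

*Proof.* Let
$$X=\sum_v(\tilde b_v+t_v\tilde u_v)d(v,x),\qquad Y=\sum_{v\notin S}t_vc_v\tilde u_v.$$
Their expectations are $F(x)$ and $K'$. Choosing $y_v=t_v\tilde u_v$ in (5) shows $\tilde F(x)\le X+\lambda_x|K'-Y|$.

For a lower bound, use $\lambda_xa^+\ge\lambda^*a$. The expression in braces is then at least
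$$\lambda^*K'+\sum_{v\in L\setminus S}y_v\big(d(v,x)-\lambda^*c_v\big).$$
By (2) this is smallest for $y_v=t_v\tilde u_v$. Hence $\tilde F(x)\ge X+\lambda^*(K'-Y)$, and altogether
$$|\tilde F(x)-X|\le\lambda_x|Y-K'|.$$

Both $X$ and $\lambda_xY$ are sums of independent nonnegative terms. By (4), their expectations are at most $\alpha^2F(x)$. Every nonconstant term is at most $\alpha\beta^i\tau_i=\alpha\eta Z\le\alpha^2\eta F(x)$. By Bernstein's inequality, each of the two sums deviates from its expectation by more than $\varepsilon F(x)/2$ with probability at most
$$2\exp\Big(-\frac{\varepsilon^2}{10\alpha^4\eta}\Big)=2n^{-\kappa/10}.$$
A union bound over $x$ finishes the proof. ∎

It remains to find complete sets. A nearest-neighbour search can handle one cost value at a time, but there may be $n$ cost values. The point of the next lemma is that neighbouring candidates need almost the same ones.

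**Lemma 4.** *With high probability, $\mathcal O(\varepsilon^{-3}hm\log^{\mathcal O(1)}n)$ time suffices to compute, for every candidate $x$, a complete set together with its distances from $x$.*

*Proof.* We treat each level $i\in\{1,\dots,h\}$ separately. Put
$$\theta=\alpha^2Z/\beta^i,\qquad k=\lceil2\theta/\tau_i\rceil=\lceil2\alpha^2/\eta\rceil.$$
By Chernoff's bound, a fixed set $A$ with $u(A)\le\theta$ contains fewer than $k$ vertices with $u^i_v>0$, with high probability. The same holds for $b$. We apply this to polynomially many sets, all of which are determined before the sampling.

Let $x$ be a candidate, $C=C_{i+1}(x)$ and $I=C_{i-1}(x)$. Every $v\in C\setminus I$ satisfies $\beta^{i-2}<d(v,x)\le\rho_x(v)\le\beta^{i+1}$. Since $F(x)\le F'(x)\le\alpha Z$, we obtain
$$b(C\setminus I)\le\theta,\qquad\sum_{v\in C\setminus I}t_vu_v\le\theta,\qquad u\big(\{v\in C\setminus I\mid\lambda_xc_v>\beta^{i+1}\}\big)\le\theta.\tag{6}$$
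The last inequality holds because the greedy solution for $\rho_x$ takes these vertices entirely. Note also that a shortest path from $x$ to a vertex of $R_i(x)$ lies in $N(x,\beta^i)\subseteq C$.

To exclude $I$ for all candidates at once, number the parts of each partition of level $i-1$ in binary. For each such partition, each digit position and each digit value, form the union of the parts with that digit. This gives a family $\mathcal U$ of $\mathcal O(\log^2n)$ sets. Every vertex outside $I$ lies in a member of $\mathcal U$ that is disjoint from $I$.

For every part $C$ of level $i+1$ and every $U\in\mathcal U$, put $A=C\cap U$. Let $\gamma\ge0$ be the least number with $u(\{v\in A\mid c_v>\gamma\})\le\theta$. Perform the following searches in the induced graph $G[C]$.

- (a) If $b(A)\le\theta$, run Dijkstra's algorithm from each $v\in A$ with $b^i_v>0$.
- (b) Run it from each $v\in A$ with $c_v>\gamma$ and $u^i_v>0$.
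- (c) For each cost value $c$ with $\gamma/\beta^3<c\le\gamma$, take the vertices $v\in A$ with $c_v=c$ and $u^i_v>0$ as sources. Find for each vertex of $C$ its $k$ nearest sources, breaking ties by the numbering.

When a search finds the distance from a source $v$ to a candidate $x$ with $C=C_{i+1}(x)$ and $v\in R_i(x)$, record $v$ for $x$. The distance found is then $d(v,x)$. We also record $x$ for itself.

We check completeness. Let $v\in R_i(x)$, and choose $A$ with $v\in A\subseteq C_{i+1}(x)\setminus C_{i-1}(x)$. If $b^i_v>0$, then (a) finds $v$, by the first inequality in (6).

Now let $t_vu^i_v>0$. Then $\beta^{i-2}<d(v,x)\le\lambda^*c_v\le\lambda_xc_v$. The third inequality in (6) gives $\gamma\le\beta^{i+1}/\lambda_x$, and therefore $c_v>\gamma/\beta^3$. So either (b) finds $v$, or its cost is treated in (c).

In the latter case, consider the vertices of $A$ of cost $c_v$ that precede $v$ in the greedy order for $x$. They are taken entirely, so their $u$-weight is at most $\theta$ by (6). Hence fewer than $k$ of them are sources. Passing to $G[C]$ decreases no distance and preserves $d(v,x)$. Thus $v$ is among the $k$ nearest sources of $x$.

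Finally we bound the time. Searches (a) and (b) each have fewer than $k$ sources. In (c) there are $\mathcal O(\varepsilon^{-1}\log\beta)$ cost values. Each is handled by Dijkstra's algorithm with up to $k$ labels per vertex, at the price of $\mathcal O(k)$ ordinary runs with binary heaps. This is correct because a source that is among the $k$ nearest for $x$ is also among the $k$ nearest for every vertex on a shortest path from it to $x$. Each vertex and each edge lies in $\mathcal O(\log n)$ parts of level $i+1$, and $k=\mathcal O(\varepsilon^{-2}\log^{13}n)$. The bound follows. ∎

We arrive at the following algorithm.

- Step 1 (Rough values): Round the costs. Compute the partitions, the numbers $\lambda_x$ and $F'(x)$, and the candidates.
- Step 2 (Sampling): Draw $u^i$ and $b^i$ for all levels, and compute complete sets by Lemma 4.
- Step 3 (Selection): Evaluate (5) for all candidates and choose a candidate $x$ with the least value.
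- Step 4 (Modification): Compute the row of $x$ and return an optimal $\delta$ for $x$ with respect to the original data.

**Theorem 1.** *With high probability, a modification $\delta\in\Delta$ with $z(w-\delta)\le(1+\varepsilon)z_{\rm up}$ can be computed in $\mathcal O(\varepsilon^{-3}m\log^{\mathcal O(1)}n\,\log2\Phi)$ time.*

*Proof.* The candidates include a vertex that is optimal for the rounded data. By Lemma 3 and the rounding, the algorithm has ratio at most $(1+\varepsilon)^2/(1-\varepsilon)$. Running it with $\varepsilon/4$ gives the ratio $1+\varepsilon$. The time bound follows from Lemmas 1, 2 and 4, since $h=\mathcal O(\log(n\Phi))$. ∎

The algorithm evaluates only the candidates, whereas the algorithm of [9] evaluates every vertex. We close this section with an example which explains this difference. No near-linear algorithm for finding a triangle in a graph is known to us; see [2] for the classical bounds. The layered graph below is a standard device [8].

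**Proposition 1.** *Fix $r<2$. From a graph $H$ with $m\ge2$ edges and no isolated vertices one can construct, with $\mathcal O(m)$ arithmetic operations, an instance of Up1Median with $\mathcal O(m)$ edges and $\Phi=\mathcal O(1)$ such that estimates in $[F(x),rF(x)]$ for all vertices $x$ reveal which edges of $H$ lie in triangles.*

*Proof.* Choose an integer $s\ge2$ with $r(2s+7)<4s+2$. Take three copies $a^1,a^2,a^3$ of each vertex $a$ of $H$. For each ordered pair $(a,a')$ of neighbours, add the edges $a^1a'^2$ and $a^2a'^3$ of length $s$. Join a new vertex to all copies by edges of length $2s$.

For the $j$-th edge $aa'$ of $H$, attach a leaf $x_j$ to $a^1$ and a leaf $v_j$ to $a'^3$ by edges of length 1. All distances $d(v_i,x_j)$ equal $2s+2$ or $4s+2$. Moreover, $d(v_j,x_j)=2s+2$ exactly if the $j$-th edge lies in a triangle.

Let $u=w$. Give $v_j$ the weight $(s+1)^j$ and the cost $2^{-j}$. Give $x_j$ the cost $2^{-m}/(3s)$ and the weight that makes its mass equal to that of $v_{j+1},\dots,v_m$ together. All other weights are 0. Choose $B$ so that $K$ is the total mass of $v_1,\dots,v_m$.

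Among the vertices of positive weight, the greedy order at $x_j$ has $x_j$ first, then $v_1,\dots,v_m$, and then the other $x_i$. Hence $F(x_j)=\sum_{i\le j}(s+1)^id(v_i,x_j)$. So $F(x_j)/(s+1)^j$ is at most $2s+7$ if the $j$-th edge lies in a triangle, and at least $4s+2$ otherwise. ∎

The example uses weights and costs of exponential range, which Theorem 1 also permits.

## 3 Downgrading the 1-median

In this section we turn Down1Median into a game with payoffs in $[0,1]$ whose value is bounded away from zero. Let $W=w+\Delta$. For a vector $\nu\ge0$ on $V$ write $f_p(\nu)=\sum_x\nu_xf_p(x)$. By the minimax theorem there is a probability vector $\mu$ with
$$f_p(\mu)\le z_{\rm down}\qquad\text{for all }p\in W.\tag{7}$$
It is used only in the analysis.

Let $\hat p\in W$ have maximum total weight $M=|\hat p|$. It is found by a knapsack problem, and we may assume $M>0$. Put $\bar F(x)=\max_{p\in W}f_p(x)$. Then $\bar F(x)\ge z_{\rm down}$, and $\bar F(x)$ is obtained from one row and one knapsack problem.

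**Lemma 5.** *With high probability, $\mathcal O(\log n)$ rows suffice to find a vertex $x_0$ with $\bar F(x_0)\le3z_{\rm down}$.*

*Proof.* The triangle inequality and (7) give
$$\bar F(x)\le z_{\rm down}+M\sum_y\mu_yd(x,y).$$
Draw $x$ with probability $\hat p_x/M$. The expectation of the last term is $f_{\hat p}(\mu)\le z_{\rm down}$. By Markov's inequality, $\bar F(x)\le3z_{\rm down}$ with probability at least $1/2$. Take the best of $\mathcal O(\log n)$ draws. ∎

Put $R=\bar F(x_0)$, so that $z_{\rm down}\le R\le3z_{\rm down}$. If $R=0$, every modification is optimal. Otherwise define
$$\sigma=\frac RM,\qquad s_v=d(v,x_0)+\sigma,\qquad A_{vx}=\frac{\sigma\,d(v,x)}{s_vs_x}.$$
A row or a column of $A$ is obtained from one row of the distance matrix.

**Lemma 6.** *We have $0\le A_{vx}\le1$ for all $v,x$. Moreover, for all $p\in W$ and $x\in V$,*
$$\sum_vp_vs_v\le2R,\qquad Ms_x\le f_{\hat p}(x)+2R,\qquad\sum_y\mu_ys_y\le3\sigma.\tag{8}$$

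*Proof.* The bound on $A$ follows from $s_vs_x\ge\sigma\big(d(v,x_0)+d(x,x_0)\big)\ge\sigma d(v,x)$. Next, $\sum_vp_vs_v=f_p(x_0)+|p|\sigma\le2R$. The triangle inequality gives $Md(x,x_0)\le f_{\hat p}(x)+f_{\hat p}(x_0)\le f_{\hat p}(x)+R$, and adding $M\sigma=R$ yields the second inequality in (8). Averaging it with respect to $\mu$ and using (7) yields the third. ∎

We restrict the location planner to the set
$$\mathcal N=\Big\{\nu\ge0\;\Big|\;|\nu|\ge1,\ \sum_x\nu_xs_x\le4\sigma\Big\}.$$
A weight vector that is nearly optimal against $\mathcal N$ may still be poor against a single remote vertex. The next lemma repairs this by adding a little of $\hat p$.

**Lemma 7.** *Let $\xi>0$, and let $\bar p\in W$ satisfy $f_{\bar p}(\nu)\ge z_{\rm down}-\xi R$ for all $\nu\in\mathcal N$. Then $p=(\bar p+\xi\hat p)/(1+\xi)$ lies in $W$, and $z(p)\ge(1-7\xi)z_{\rm down}$.*

*Proof.* The set $W$ is convex, so $p\in W$. Fix $x$, let $e_x$ be its unit vector, and put $t=\sigma/s_x\in(0,1]$. By (8), $\nu=(1-t)\mu+te_x$ lies in $\mathcal N$. Together with (7) this gives
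$$z_{\rm down}-\xi R\le(1-t)z_{\rm down}+tf_{\bar p}(x).$$
Since $R/t=Ms_x$, it follows from (8) that
$$f_{\bar p}(x)\ge z_{\rm down}-\xi Ms_x\ge z_{\rm down}-\xi f_{\hat p}(x)-2\xi R.$$
Therefore $f_p(x)\ge(1-6\xi)z_{\rm down}/(1+\xi)\ge(1-7\xi)z_{\rm down}$. ∎

Now substitute
$$P_v=\frac{p_vs_v}{2R},\qquad Q_x=\frac{\nu_xs_x}{4\sigma}.$$
Let $\mathcal P$ and $\mathcal Q$ be the images of $W$ and $\mathcal N$. Both are compact convex subsets of $\Sigma=\{P\ge0\mid|P|\le1\}$, and
$$P^{\mathsf T}AQ=\frac{f_p(\nu)}{8R}.\tag{9}$$

We solve this game by sampling, in the manner of [11, 14]. The function $H(P)=\sum_vP_v\ln P_v$ takes values in $[-\ln n,0]$ on $\Sigma$ and is 1-strongly convex there in the $\ell_1$-norm. We use the following case of the regret bound for regularized leaders [17, Theorem 2.11]. Let $\mathcal K\subseteq\Sigma$ be compact and convex, let $g_1,\dots,g_T\in[-1,1]^V$, and let $\eta>0$. If $P_t$ maximizes
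$$\psi_t(P)=\eta\langle g_1+\dots+g_{t-1},P\rangle-H(P)$$
over $\mathcal K$, then $\sum_t\langle g_t,P-P_t\rangle\le\eta^{-1}\ln n+\eta T$ for all $P\in\mathcal K$.

Call a point of $\mathcal K$ a *leader* in round $t$ if it maximizes $\psi_t$ up to an additive error $\eta^2/2$. By strong convexity, a leader is within $\ell_1$-distance $\eta$ of the exact maximizer. So leaders $P_t$ satisfy
$$\sum_{t=1}^T\langle g_t,P-P_t\rangle\le\eta^{-1}\ln n+2\eta T\qquad\text{for all }P\in\mathcal K.\tag{10}$$

**Lemma 8.** *Let $\eta\le1$. Given $g_1+\dots+g_{t-1}$, a leader in $\mathcal P$ or in $\mathcal Q$ can be computed in $\mathcal O(n\log(nT/\eta))$ time.*

*Proof.* Both sets have the form $\{P\in\mathcal K_0\mid\varphi(P)\le0\}$, where $\mathcal K_0\subseteq[0,1]^V$ and $\varphi$ is affine with minimum $-1$ on $\mathcal K_0$.

- For $\mathcal P$, the set $\mathcal K_0$ is the box given by $0\le\delta\le u$ and $P_v\le1$, and $\varphi=\sum_vc_v\delta_v/B-1$. Here $\delta_v=2RP_v/s_v-w_v$.
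- For $\mathcal Q$, we have $\mathcal K_0=\Sigma$ and $\varphi=(1-|\nu|)/3$. The minimum is attained at $Q=e_{x_0}$.

For $\lambda\ge0$, let $P^\lambda$ maximize $\psi_t-\lambda\varphi$ over $\mathcal K_0$. It is computed in $\mathcal O(n)$ time. The unconstrained maximizer has explicit exponential coordinates. These are clipped to the box in the first case, and scaled to sum 1 in the second case if their sum is larger.

If $\varphi(P^0)\le0$, we are done. Otherwise note that $\psi_t$ varies by at most $\Lambda=n(2\eta T+1)$ on $[0,1]^V$. Comparison with a point where $\varphi=-1$ shows $\varphi(P^\Lambda)\le0$. Bisection therefore finds $\lambda<\lambda'\le\lambda+\eta^2/2$ with $\varphi(P^\lambda)>0\ge\varphi(P^{\lambda'})$.

Choose $\theta\in[0,1]$ so that $P=\theta P^\lambda+(1-\theta)P^{\lambda'}$ satisfies $\varphi(P)=0$. For every feasible $P'$ we have $\psi_t(P^\lambda)\ge\psi_t(P')+\lambda\varphi(P^\lambda)$, and likewise for $\lambda'$. By concavity,
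$$\psi_t(P)\ge\psi_t(P')+(\lambda'-\lambda)(1-\theta)\varphi(P^{\lambda'})\ge\psi_t(P')-\eta^2/2.\qquad∎$$

Put $\eta=\varepsilon/560$ and $T=\lceil\kappa\eta^{-2}\ln n\rceil$. The algorithm is as follows.

- Step 1 (Initialization): Compute $\hat p$, $x_0$, $R$ and $s$.
- Step 2 (Rounds): For $t=1,\dots,T$, compute a leader $P_t\in\mathcal P$ for the vectors $g_1,\dots,g_{t-1}$ and a leader $Q_t\in\mathcal Q$ for the vectors $-h_1,\dots,-h_{t-1}$. Let $g_t$ be column $x$ of $A$ with probability $(Q_t)_x$. Let $h_t$ be row $v$ of $A$ with probability $(P_t)_v$. With the remaining probability, the respective vector is 0.
- Step 3 (Repair): Let $\bar p\in W$ correspond to $\bar P=\frac1T\sum_tP_t$. Form $p$ as in Lemma 7 with $\xi=80\eta$, and return $\delta=p-w$.

**Theorem 2.** *With high probability, a modification $\delta\in\Delta$ with $z(w+\delta)\ge(1-\varepsilon)z_{\rm down}$ can be computed from $\mathcal O(\varepsilon^{-2}\log n)$ rows of the distance matrix. Including the computation of these rows, the running time is*
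$$\mathcal O\big(\varepsilon^{-2}\log n\,(m+n\log(n/\varepsilon))\big).$$

*Proof.* Let $P^*\in\mathcal P$ correspond to an optimal weight vector. Since $|\nu|\ge1$ on $\mathcal N$, equation (9) gives $P^{*\mathsf T}AQ\ge z_{\rm down}/(8R)$ for all $Q\in\mathcal Q$.

Given the earlier rounds, $g_t$ and $h_t$ have expectations $AQ_t$ and $A^{\mathsf T}P_t$. Consider the $n$ coordinates of $h_t-A^{\mathsf T}P_t$ and the three numbers
$$\langle h_t,Q_t\rangle-P_t^{\mathsf T}AQ_t,\qquad\langle g_t,P_t\rangle-P_t^{\mathsf T}AQ_t,\qquad\langle g_t,P^*\rangle-P^{*\mathsf T}AQ_t.$$
They are martingale differences in $[-1,1]$. By Azuma's inequality, with high probability each of their $n+3$ sums over $t$ has absolute value at most $\eta T$. The right-hand side of (10) is at most $3\eta T$. Hence, for every $Q\in\mathcal Q$,
$$\begin{aligned}
T\,\bar P^{\mathsf T}AQ&\ge\sum_t\langle h_t,Q\rangle-\eta T\ \ge\ \sum_t\langle h_t,Q_t\rangle-4\eta T\\
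&\ge\sum_t\langle g_t,P_t\rangle-6\eta T\ \ge\ \sum_t\langle g_t,P^*\rangle-9\eta T\\
&\ge\sum_tP^{*\mathsf T}AQ_t-10\eta T\ \ge\ T\Big(\frac{z_{\rm down}}{8R}-10\eta\Big).
\end{aligned}$$
By (9), $\bar p$ satisfies the hypothesis of Lemma 7 with $\xi=80\eta=\varepsilon/7$. This proves the approximation guarantee. Each round uses at most two rows and, by Lemma 8, $\mathcal O(n\log(n/\varepsilon))$ further operations. ∎

If the distance matrix is already stored, the term $m$ disappears, and for fixed $\varepsilon$ the running time is sublinear in the size of the matrix. Observe also that the form of $\Delta$ was used only to solve subproblems quickly. The bound on the number of rows holds for every nonempty compact convex set $W$ of nonnegative weight vectors.

## 4 Lower bounds on the number of rows

In this section an algorithm knows $w,u,c$ and $B$, but learns about distances only by asking for rows. It may be adaptive and randomized, and its running time is unrestricted. We first show that Theorem 2 uses the right number of rows.

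**Theorem 3.** *Let $n$ be sufficiently large and divisible by 3, and let $n^{-1/5}\le\varepsilon\le1/20$. An algorithm that finds, on every instance and with probability at least $2/3$, a modification $\delta\in\Delta$ with $z(w+\delta)\ge(1-\varepsilon)z_{\rm down}$ asks for $\Omega(\varepsilon^{-2}\log n)$ rows in the worst case.*

*Proof.* Let $V$ consist of three sets $V_1,V_2,Y$ of size $N=n/3$. Put $w=0$, $c=1$ and $B=N$. Let $u=1$ on $V_1\cup V_2$ and $u=0$ on $Y$. The graph is complete with lengths in $\{1,2\}$, so lengths and distances coincide. Edges within $V_1\cup V_2$ and within $Y$ have length 2.

Choose $(j^*,y^*)\in\{1,2\}\times Y$ uniformly at random and put $\gamma=4\varepsilon$. The remaining lengths are independent. An edge between $V_{j^*}$ and $y^*$ has length 1 with probability $1/2+\gamma$, and every other remaining edge has length 1 with probability $1/2$. Placing weight 1 on each vertex of $V_{3-j^*}$ and applying Hoeffding's inequality shows that, with probability $1-o(1)$,
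$$z_{\rm down}\ge\tfrac32N-\sqrt{N\ln N}.\tag{11}$$

It suffices to show that a deterministic algorithm asking for at most $q=\ln N/(16\gamma^2)$ distinct rows fails on this random instance with probability at least $1/2-o(1)$. Since $z$ is monotone, we may assume that its output satisfies $|\delta|=N$. Let $k\in\{1,2\}$ be the least index with $\delta(V_k)\ge N/2$. Let $\mathcal E$ be the event that $k=j^*$ and that row $y^*$ is never asked for.

Condition on $(j^*,y^*)$ and on answers for which $\mathcal E$ occurs. All but at most $q$ of the lengths $d(v,y^*)$, $v\in V_1\cup V_2$, still have their original independent distributions. By Hoeffding's inequality, with probability $1-o(1)$,
$$z(\delta)\le f_\delta(y^*)\le\tfrac32N-2\varepsilon N+q+\sqrt{N\ln N}.$$
We have $q=\mathcal O(N^{2/5}\log N)$ and $\varepsilon N=\Omega(N^{4/5})$. So this bound is less than $1-\varepsilon$ times the right-hand side of (11). It remains to prove $\Pr(\mathcal E)\ge1/2-o(1)$.

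Let $\mathbb E_0$ denote expectation when all lengths between $V_1\cup V_2$ and $Y$ are unbiased. For $j\in\{1,2\}$ and $y\in Y$, define a product $\Lambda_{j,y}$ with one factor for each $v\in V_j$ whose row is asked for at a time when row $y$ has not been asked for. The factor is $1+2\gamma$ if $d(v,y)=1$, and $1-2\gamma$ otherwise. If row $y$ is never asked for, $\Lambda_{j,y}$ is the likelihood ratio of the answers under $(j^*,y^*)=(j,y)$. Hence
$$\Pr(\mathcal E)=\frac1{2N}\,\mathbb E_0\sum_{y\text{ not asked for}}\Lambda_{k,y}.\tag{12}$$

Under $\mathbb E_0$, every factor is a fresh fair choice when it is revealed, independently for different $y$. Therefore
$$\mathbb E_0\Lambda_{j,y}=1,\qquad\mathbb E_0\Lambda_{j,y}\Lambda_{j,y'}=1\ \ (y\ne y'),\qquad\mathbb E_0\Lambda_{j,y}^2\le(1+4\gamma^2)^q\le N^{1/4}.$$
For both values of $j$, the average $\frac1N\sum_y\Lambda_{j,y}$ thus has mean 1 and variance at most $N^{-3/4}$. By the Cauchy–Schwarz inequality, the at most $q$ vertices $y$ that are asked for contribute at most $(qN^{-3/4})^{1/2}=o(1)$ to its mean. Now (12) gives $\Pr(\mathcal E)=1/2-o(1)$. ∎

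For upgrading, the usual hidden-pair argument shows that rows alone are of little use. This is why Section 2 works inside the graph.

**Theorem 4.** *Let $r\ge1$ and $n\ge4$. An algorithm that finds, on every instance and with probability at least $2/3$, a modification $\delta\in\Delta$ with $z(w-\delta)\le r\,z_{\rm up}$ asks for at least $n/4$ rows in the worst case.*

*Proof.* Take a complete graph in which one uniformly random edge $aa'$ has length $1/(3r)$ and all other edges have length 1. Let $w=u=c=1$ and $B=n-2$. Then $z_{\rm up}\le1/(3r)$.

A successful output $p=w-\delta$ satisfies $p\le1$, $|p|\ge2$ and $z(p)\le1/3$. Its 1-median must be $a$ or $a'$, and the weight outside $\{a,a'\}$ is at most $1/3$. So $a$ and $a'$ are exactly the vertices of weight greater than $1/2$.

Consider a deterministic algorithm that asks for at most $q$ rows, and follow the run in which all off-diagonal answers equal 1. The algorithm succeeds only if the hidden edge meets one of the rows of this run or is the pair identified by its output. This has probability at most $2q/n+2/(n(n-1))$. Success probability $2/3$ therefore requires $q\ge n/3-1/(n-1)\ge n/4$. ∎

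## 5 Conclusion

Both modification problems have randomized approximation schemes that never form the distance matrix. For downgrading, the running time is independent of the numerical data, and $\Theta(\varepsilon^{-2}\log n)$ rows are necessary and sufficient in the range of Theorem 3. For upgrading, a linear number of rows is unavoidable, but searches inside small parts of the graph take their place.

The upgrading algorithm has a large polylogarithmic factor, which we have not tried to reduce. We leave open whether its dependence on $\Phi$ can be removed and whether $\varepsilon^{-3}$ can be replaced by $\varepsilon^{-2}$.
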